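# Comparing Credal Sentential Decision Diagrams: Equality Is Tractable, Inclusion Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *credal sentential decision diagram* is a logic circuit annotated with sets of mass functions. It represents a joint credal set, its *strong extension*, which may have exponential dimension and exponentially many extreme points. We ask when two diagrams represent the same credal set, and when one set contains the other. Three results are derived. (i) Every polytope of mass functions with a common support factorizes uniquely into irreducible factors. This gives a canonical description of the strong extension that does not depend on the vtree. When local sets are given by their extreme points, equality is therefore decidable in polynomial time on a common vtree, and in randomized polynomial time on arbitrary vtrees. (ii) For diagrams quantified by probability intervals, the strong extension determines every imprecise node. We use this to characterize the credal sets that can be represented on all vtrees. (iii) Inclusion is EXPTIME-complete. This holds even if the smaller model is precise, and the larger one is a singly connected diagram on the same vtree, learned from four observations.

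## 1. Introduction

Circuit representations are valued for fast inference, and also because they make models easy to compare. *Sentential decision diagrams* (SDDs) have a canonical form once a tree over the variables, the *vtree*, is fixed [7]. Their probabilistic version (PSDDs) is canonical and complete: every mass function can be represented on every vtree [19].

*Credal sentential decision diagrams* (CSDDs) were introduced by Mattei, Antonucci, Mauá, Facchini and Villanueva Llerena [20]. They replace the local mass functions of a PSDD by credal sets, as credal networks do for Bayesian networks [6]. A CSDD stands for the convex hull of its compatible PSDDs, called the strong extension. The algorithms in [20] answer queries about one such model, and all of them are exact on singly connected circuits.

In this work we ask how *two* CSDDs can be compared. Equality of strong extensions tells whether a change of circuit has preserved the model. Inclusion tells whether one model is more cautious than the other about every expectation. To our knowledge neither problem has been studied for credal circuits. Although equality amounts to two inclusions, we show that on a common vtree equality is in P, while inclusion is EXPTIME-complete and hence unconditionally outside P.

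The closest results on equality concern precise models. PSDDs on a common vtree can be multiplied, and hence compared, in polynomial time [25], and randomized tests handle different vtrees [4, 8]. Equivalence across vtrees was recently shown to be in P for tree decision diagrams, and left open for SDDs [3]. We reduce the credal problem to the precise one by a unique factorization theorem.

The same theorem shows that imprecision reveals structure. Related phenomena are known. Rectangularity of a set of priors depends on the filtration [14], parameter independence in both orders characterizes the Dirichlet distribution [17], and independently varying mechanisms identify a causal graph [18]. Our results need no distribution over the parameters, and they allow arbitrary vtrees, shared nodes and logical constraints.

Regarding inclusion, membership in correlation polytopes and in two-party Bell polytopes is NP-hard and in NP [23, 1]. Compatibility of succinctly given conditionals is PSPACE-complete [13]. Refinement is EXPTIME-complete for interval Markov chains [11], and trace refinement and trace equivalence are both undecidable for labelled decision processes [15]. The last two works encode the instance in a transition structure with unbounded runs. In our reduction the credal model consists of independent copies of one two-variable diagram, and depends on the instance only through the number of copies.

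Section 2 illustrates the problems and Section 3 fixes the notation. The factorization theorem is in Section 4. Sections 5–7 treat equality, identifiability and inclusion. Conclusions are in Section 8, and proofs are collected in the appendix.

## 2. An Introductory Example

Take two Boolean variables $S,O$ and four observations, one for each joint state. Maximum likelihood gives the uniform mass function, whichever variable is tested first. Now test $S$ first and use the imprecise Dirichlet model with equivalent sample size one. This gives

$$\mathbb P(S)\in[\tfrac25,\tfrac35],\qquad \mathbb P(O\mid\neg S)\in[\tfrac13,\tfrac23],\qquad \mathbb P(O\mid S)\in[\tfrac13,\tfrac23].\tag{1}$$

Here $\mathbb P(O)$ ranges over $[\frac13,\frac23]$. Testing $O$ first exchanges the two marginal intervals, so neither credal set contains the other. The vtree has become part of the model.

Different diagrams can nevertheless agree. Let $X_1,X_2,X_3$ be independent, with $\mathbb P(X_1),\mathbb P(X_2)\in[\frac13,\frac23]$ and $\mathbb P(X_3)=\frac12$. One CSDD uses two imprecise terminal nodes. Another has a single imprecise node, which chooses among the four states of $(X_1,X_2)$ with extreme points

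$$\tfrac19(4,2,2,1),\quad\tfrac19(2,4,1,2),\quad\tfrac19(2,1,4,2),\quad\tfrac19(1,2,2,4).\tag{2}$$

The strong extensions coincide, so equality cannot be decided by simply matching nodes.

Finally, the average of the first and last points in (2) is $\frac1{18}(5,4,4,5)$, which makes $X_1$ and $X_2$ dependent. A PSDD can thus lie in the strong extension of a diagram without being compatible with it. Such mixtures are what makes inclusion hard.

## 3. Background

### 3.1. Credal Sets

A *credal set* (CS) $\mathbb K$ is here a polytope of probability mass functions (PMFs) on a finite set. Its extreme points form the set $\operatorname{ext}\mathbb K$. We call $\mathbb K$ *positive on* $\Omega$ if all its elements have support exactly $\Omega$.

A CS is given by *probability intervals* if it has the form $\{\theta: l_i\le\theta_i\le u_i,\ \sum_i\theta_i=1\}$ [9]. An example is the *imprecise Dirichlet model* (IDM) [27]. For counts $n_1,\dots,n_k$ with sum $N$ and equivalent sample size $s$, it uses the intervals $[\frac{n_i}{N+s},\frac{n_i+s}{N+s}]$ and has $k$ extreme points.

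### 3.2. Sentential Decision Diagrams

A *vtree* is a full binary tree whose leaves are the Boolean variables $\boldsymbol X$. It is *right-linear* if every left child is a leaf, in which case it amounts to an order of the variables.

An SDD node normalized for a leaf $X$ is one of the terminals $X,\neg X,\top,\bot$. A node normalized for an internal vtree node is a set of *elements* $(p_i,s_i)$ and represents $\bigvee_i p_i\wedge s_i$. The *primes* $p_i$ are normalized for the left child, are satisfiable, and form a partition. The *subs* $s_i$ are normalized for the right child. The diagram is *singly connected* if no node is shared. We write $\Omega$ for the set of models of the root, assumed non-empty.

Elements with an unsatisfiable sub always receive probability zero. We ignore them, together with the nodes reachable only through them. The remaining elements of a node are its *branches*. A terminal $\top$ has two branches, $X$ and $\neg X$, and a literal has one.

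A model $\omega\in\Omega$ *visits* the root. At each visited node it takes the unique branch that it satisfies, and visits the prime and sub of that branch, if any. It therefore visits exactly one node for each vtree node. Let $R_n$ be the set of models visiting $n$, and $R_{n,i}$ the set of those taking branch $i$ there. We call the $R_{n,i}$ the *branch events* of $n$.

### 3.3. Credal Sentential Decision Diagrams

A PSDD attaches to each node $n$ a strictly positive PMF $\theta_n$ over its branches. It induces the PMF that vanishes outside $\Omega$ and satisfies

$$\mathbb P_\theta(\omega)=\prod_{(n,i):\ \omega\in R_{n,i}}\theta_{n,i}\qquad(\omega\in\Omega).\tag{3}$$

A CSDD attaches instead a CS $\mathbb K_n$, whose elements are strictly positive as required in [20]. The node is *imprecise* if $\mathbb K_n$ is not a singleton. The PSDDs with $\theta_n\in\mathbb K_n$ for all $n$ are *compatible* with the CSDD. The convex hull $\mathbb K$ of their PMFs is the *strong extension*, and it is positive on $\Omega$.

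We need two elementary facts, whose analogues for credal networks are familiar.

**Lemma 1.** *(i) For every compatible PSDD, $\mathbb P_\theta(R_{n,i})=\theta_{n,i}\,\mathbb P_\theta(R_n)>0$. (ii) The map $\theta\mapsto\mathbb P_\theta$ is a bijection from $\prod_n\operatorname{ext}\mathbb K_n$ onto $\operatorname{ext}\mathbb K$.*

In complexity statements all input numbers are rational.

## 4. Unique Factorization of Credal Sets

By Lemma 1, the extreme points of a strong extension are obtained by multiplying independent choices. This property can be stated without reference to a circuit.

**Definition 1.** Let $\mathbb K$ be positive on $\Omega$ and let $\mathbb P^*\in\operatorname{ext}\mathbb K$. A *factorization of $\mathbb K$ at $\mathbb P^*$* is a family $\{V_1,\dots,V_r\}$ of subsets of $\operatorname{ext}\mathbb K$, each containing $\mathbb P^*$ and at least one other point, such that

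$$(\mathbb P_1,\dots,\mathbb P_r)\ \mapsto\ \mathbb P^*\prod_{j=1}^r\frac{\mathbb P_j}{\mathbb P^*}\tag{4}$$

is a bijection from $V_1\times\dots\times V_r$ onto $\operatorname{ext}\mathbb K$. Operations are pointwise on $\Omega$. A non-singleton CS is *irreducible* if it has no factorization with $r\ge2$. A factor is irreducible if its convex hull is.

A singleton has the empty factorization. A factorization at one extreme point gives one at any other by rescaling the factors, so irreducibility does not depend on $\mathbb P^*$.

After taking logarithms, a factorization is a direct sum of finite sets. Such sums are not unique in general:

$$\{0,1\}+\{0,2,4\}=\{0,1,2\}+\{0,3\}.$$

Normalization excludes this. By Gibbs' inequality, the logarithm of a PMF never lies in the convex hull of the logarithms of other PMFs. The factors can then be read from the two-dimensional faces of a polytope.

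**Theorem 1 (Unique factorization).** *Let $\mathbb K$ be positive on $\Omega$ and let $\mathbb P^*\in\operatorname{ext}\mathbb K$. There is exactly one factorization of $\mathbb K$ at $\mathbb P^*$ into irreducible factors. Every other factorization at $\mathbb P^*$ is obtained by grouping these factors. They can be computed in polynomial time from the list of extreme points.*

**Example 1.** Divide the points in (2) by the first one. The second and third become $(\frac12,2,\frac12,2)$ and $(\frac12,\frac12,2,2)$, and the fourth becomes their product. There are two irreducible factors, which are the two terminal intervals of the other diagram.

## 5. Equality of CSDDs

Fix an order of $\boldsymbol X$, unrelated to any vtree, and order the joint states lexicographically. Compare two PMFs by their values at the first state where they differ.

**Definition 2.** The *signature* of a positive CS consists of its largest extreme point $\mathbb P^*$ and the set of its irreducible factors at $\mathbb P^*$.

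By Theorem 1 a CS determines its signature, and by (4) the signature determines the CS. Algorithm 1 finds it without listing the extreme points of the strong extension. We write $\theta^*[n\leftarrow\eta]$ for $\theta^*$ with the PMF at $n$ replaced by $\eta$.

> **Algorithm 1: Signature**
>
> **input:** a CSDD, with each $\mathbb K_n$ given by its extreme points
>
> 1. For each node $n$:
>    - order the branches by the first model in $R_{n,i}$;
>    - let $\theta_n^*$ be the lexicographically largest point of $\operatorname{ext}\mathbb K_n$;
>    - compute the irreducible factors of $\mathbb K_n$ at $\theta_n^*$.
> 2. For each node $n$ and each such factor $W$, let $V_{n,W}=\{\mathbb P_{\theta^*[n\leftarrow\eta]}:\eta\in W\}$, stored as a list of PSDDs.
>
> **output:** $\mathbb P_{\theta^*}$ and the sets $V_{n,W}$

**Theorem 2 (Canonicity).** *Algorithm 1 runs in polynomial time and returns the signature of the strong extension. The signature involves at most $1+\sum_n(|\operatorname{ext}\mathbb K_n|-1)$ PMFs, all given by compatible PSDDs.*

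Comparing two signatures only requires equality tests between PSDDs.

**Theorem 3 (Equality).** *Consider two CSDDs over $\boldsymbol X$ whose local CSs are given by their extreme points. Equality of their strong extensions is in P if they have the same vtree, and in coRP for arbitrary vtrees.*

There is no restriction on the topology. The input format covers the IDM. It also covers arbitrary linear constraints when the number of branches per node is bounded, as the local extreme points can then be listed in polynomial time.

Removing the randomization would answer the question about SDDs left open in [3]. Indeed, model counting turns a satisfiable SDD into a PSDD for the uniform PMF on its models.

## 6. Identifiability in CSDDs

In Example 1 one local CS concealed two factors. This cannot happen with the most common specification.

**Theorem 4.** *A positive, non-singleton CS given by probability intervals is irreducible.*

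Call a diagram an *interval CSDD* if, at each imprecise node, the CS is given by probability intervals and no branch has constant probability. This includes all diagrams learned by the IDM from positive counts, and all diagrams with at most two branches per node.

**Theorem 5 (Identifiability).** *Suppose that two interval CSDDs, on arbitrary vtrees, have the same strong extension. Then there is a bijection $n\mapsto n'$ between their imprecise nodes such that, after renumbering branches, $R_{n,i}=R_{n',i}$ for all $i$ and $\mathbb K_n=\mathbb K_{n'}$.*

In particular, the number of imprecise nodes is an invariant of the model. No change of vtree can reduce it within this class, and unsharing an imprecise node always changes the strong extension.

The proof also applies to credal networks. If all local CSs are positive and given by intervals, with no constant probability, then *the strong extension determines the directed graph*. Markov equivalent graphs are thus told apart.

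We can now say how much of the completeness of PSDDs survives.

**Theorem 6.** *Let $\mathbb K$ be positive on $\Omega$, and suppose that no two non-constant variables are equal throughout $\Omega$ or opposite throughout $\Omega$. The following are equivalent.*

1. *$\mathbb K$ is the strong extension of a CSDD on every vtree.*
2. *$\mathbb K$ is the strong extension of a CSDD on every right-linear vtree.*
3. *There are $\boldsymbol J\subseteq\boldsymbol X$, one PMF $\mathbb Q$ over $\boldsymbol X\setminus\boldsymbol J$, and intervals $[l_X,u_X]\subset(0,1)$ such that $\mathbb K$ is the convex hull of the products $\mathbb Q\cdot\prod_{X\in\boldsymbol J}\mathbb P_X$, where $\mathbb P_X$ is a PMF over $X$ with $\mathbb P_X(\top)\in[l_X,u_X]$.*

So the only imprecision that every vtree can express concerns single variables that are independent of all the others.

## 7. Inclusion of CSDDs

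Inclusion is easy when two CSDDs have the same underlying SDD. The proof of Lemma 1 shows that $\mathbb K\subseteq\mathbb K'$ holds exactly when $\mathbb K_n\subseteq\mathbb K'_n$ at every node. The situation changes when only the vtree is shared.

Let $C_m$ consist of $m$ independent copies of the diagram (1), on pairs $(S_j,O_j)$. Its vtree places the pairs in order along a right spine. Each spine node has one element, whose prime is the diagram of the current pair and whose sub handles the remaining pairs.

This CSDD is singly connected, so all the algorithms of [20] are exact on it. The IDM with $s=1$ learns it from any four observations in which each pair takes each of its states once.

**Theorem 7 (Inclusion).** *The following problems are EXPTIME-complete, whether local CSs are given by extreme points or by linear constraints:*

1. *deciding whether the PMF of a PSDD lies in the strong extension of a CSDD;*
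2. *deciding whether one strong extension is contained in another;*
3. *deciding whether two strong extensions intersect.*

*They remain hard when the containing (or second) model is $C_m$ and the other is a PSDD on the same vtree.*

The intuition is as follows. A PMF in the strong extension is a mixture of extreme points, each of which chooses two terminal parameters per pair. An observation uses only one of the two, so the PMF fixes only some marginals of the mixing weights. Asking for non-negative weights with these marginals is a linear program of exponential size. We show that a small PSDD can make this program simulate an alternating polynomial-space machine.

## 8. Conclusions

A positive credal set has unique irreducible factors. For CSDDs this gives a canonical description that does not depend on the vtree, an efficient equality test, and the identifiability of interval-valued nodes. Inclusion has no polynomial-time algorithm, even for a model on which the usual inferences are exact and fast.

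Three questions remain open. We have not determined the complexity of equality when nodes of unbounded size carry arbitrary linear constraints. The factorization theorem uses the positivity in the definition of a CSDD, so it does not cover the IDM with zero counts. Finally, Theorem 7 concerns exact membership, and membership up to a fixed error in total variation may be easier.

## Appendix: Proofs

### Proof of Lemma 1

(i) Let $\omega\in R_n$, and replace its values on the variables of $n$ by any model of $n$. By upward induction, each visited ancestor of $n$ is still satisfied through the same element. We obtain a model that visits $n$ and takes the same branches outside the subtree of the vtree belonging to $n$.

Hence $R_n$ is the Cartesian product of the models of $n$ and a set of states of the other variables. On $R_n$, expression (3) is the PMF induced by $n$ times a function of the other variables. The former gives probability $\theta_{n,i}$ to branch $i$, which proves the identity. Each branch has a model, so all branch events are non-empty by induction from the root.

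(ii) Expression (3) is affine in each $\theta_n$ separately. Hence $\mathbb K$ is the convex hull of the $\mathbb P_\theta$ with all $\theta_n$ extreme. By (i), any mixture $\mathbb P=\sum_t\lambda_t\mathbb P_{\theta^t}$ with positive weights satisfies

$$\big(\mathbb P(R_{n,i}\mid R_n)\big)_i=\sum_t\frac{\lambda_t\,\mathbb P_{\theta^t}(R_n)}{\mathbb P(R_n)}\;\theta^t_n .$$

The right-hand side is a convex combination with positive weights. If $\mathbb P=\mathbb P_\theta$ and every $\theta_n$ is extreme, then $\theta^t=\theta$ for all $t$. This proves extremality and injectivity. ∎

### Proof of Theorem 1

Studying Minkowski summands through edges and two-dimensional faces goes back to Shephard [26], and similar edge classes appear in the factorization of Cartesian products of graphs [24]. The factorization of a table into Cartesian factors, used in Steps 3 and 4, is also known [22]. We include the arguments.

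Let $L=\{\log(\mathbb P/\mathbb P^*):\mathbb P\in\operatorname{ext}\mathbb K\}\subset\mathbb R^\Omega$ and $Q=\operatorname{conv}L$. By Gibbs' inequality, the functional $x\mapsto\sum_\omega\mathbb P(\omega)x(\omega)$ is maximized over $L$ only at $\log(\mathbb P/\mathbb P^*)$. So *every point of $L$ is a vertex of $Q$*. Steps 1–3 use only this property and $0\in L$.

Write $L=A\oplus B$ if $0\in A\cap B$ and addition is a bijection $A\times B\to L$. We then call $A$ a *summand* and write $x=a(x)+b(x)$. Factorizations at $\mathbb P^*$ correspond to direct sum decompositions of $L$.

*Step 1: edge classes.* Take the finest equivalence relation on the edges of $Q$ such that:

- opposite sides of each 2-face that is a parallelogram are equivalent;
- all sides of any other 2-face are equivalent.

If $Q$ is a polygon, it counts as a 2-face.

Suppose $L=A\oplus B$. The face exposed by a functional $\ell$ has vertex set $A_\ell+B_\ell$, where $A_\ell$ and $B_\ell$ are the sets of maximizers in $A$ and $B$. It has $pq$ vertices, with $p=|A_\ell|$ and $q=|B_\ell|$. For an edge, $pq=2$, so exactly one of $a(\cdot)$ and $b(\cdot)$ changes along it. We say that the edge has *type* $A$ or $B$ accordingly.

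For a 2-face with $p=1$ or $q=1$, all sides have the same type. Otherwise the face is a planar Minkowski sum and has at most $p+q$ vertices. Then $pq\le p+q$ forces $p=q=2$, and the face is a parallelogram whose opposite sides have the same type. Hence the type is constant on each class.

*Step 2: a table.* For a class $c$ and $x\in L$, let $\varphi_c(x)$ be the sum of the oriented edge vectors of class $c$ along an edge path from $0$ to $x$. This sum vanishes around each 2-face, and the boundaries of the 2-faces generate the cycles of the graph of a polytope. So $\varphi_c(x)$ does not depend on the path, and $x=\sum_c\varphi_c(x)$.

Let $T$ be the table with rows $(\varphi_c(x))_c$ for $x\in L$. Its rows are distinct and no column is constant. For a set $I$ of columns, let $T_I$ be the projection of $T$ on $I$, and put

$$A_I=\Big\{\sum_{c\in I}\varphi_c(x):x\in L\Big\}.$$

Call $I$ *free* if $T=T_I\times T_{I^c}$. In that case $L=A_I\oplus A_{I^c}$, because the bijection $T\to L$ factors through the surjection $T_I\times T_{I^c}\to A_I\times A_{I^c}$.

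Conversely, let $L=A\oplus B$ and let $I$ be the set of classes of type $A$. Summing along a path gives $a(x)=\sum_{c\in I}\varphi_c(x)$, so $A=A_I$. We claim that $I$ is free.

Suppose $a(x)=a(y)$, and let $\ell_0,\ell_1$ expose the vertices $x,y$. Both functionals have $a(x)$ as their only maximizer in $A$, and so does $\ell_t=(1-t)\ell_0+t\ell_1$ for $t\in[0,1]$. The faces exposed by the $\ell_t$ therefore contain only edges of type $B$. The exposed face changes at finitely many values of $t$, and at each of them it contains the faces exposed just before and just after. Graphs of faces are connected, so a path of type-$B$ edges joins $x$ and $y$.

Thus the $I$-part of the row of $x$ depends only on $a(x)$. Symmetrically, the remaining part depends only on $b(x)$. For any $x,y\in L$, the row of $a(x)+b(y)$ then combines the $I$-part of $x$ with the remaining part of $y$. This proves the claim.

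*Step 3: uniqueness.* A set $I$ is free exactly when replacing the $I$-part of a row by that of another row always gives a row. Free sets are closed under complement and, by performing two replacements, under union. Let $I_1,\dots,I_r$ be the atoms of this Boolean algebra. Then $T=\prod_jT_{I_j}$ and $L=\bigoplus_jA_{I_j}$, with $|A_{I_j}|\ge2$.

By Step 2, every summand of $L$ is the sum of some of the $A_{I_j}$. A summand of $A_{I_j}$ is also a summand of $L$, so each $A_{I_j}$ is irreducible. In any direct decomposition of $L$, different terms meet only in $0$ and so use different atoms. By cardinality they use all the atoms. This proves the first two assertions.

*Step 4: computation.* By factor refinement [2], one finds in polynomial time pairwise coprime integers greater than one such that every ratio $\mathbb P(\omega)/\mathbb P^*(\omega)$ is a product of their integer powers. Replace each ratio by its vector of exponents. This gives a set $\tilde L$ of integer vectors with the same additive relations as $L$, hence the same decompositions. A linear map sends $\tilde L$ bijectively onto $L$, so every point of $\tilde L$ is a vertex of its convex hull. Steps 1–3 therefore apply to $\tilde L$.

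Its edges and 2-faces are found by one linear program for each pair or triple of points. The program asks for an affine function that vanishes on these points and is at most $-1$ on all points outside their affine hull. The classes and the table follow.

To find the atoms, add the columns one at a time. A free set avoiding the new column was free before, and its subsets are free now exactly when they were before. So the old atoms that are still free remain atoms, and all the others merge with the new column. Freeness is tested by checking $|T|=|T_I|\,|T_{I^c}|$. ∎

### Proof of Theorem 2

Let $\iota_n$ be the linear map that sends the $i$-th unit vector to the indicator of $R_{n,i}$. It is injective, since the branch events of $n$ are disjoint and non-empty. By (3),

$$\log(\mathbb P_\theta/\mathbb P_{\theta^*})=\sum_n\iota_n\log(\theta_n/\theta_n^*).\tag{5}$$

For extreme $\theta_n\ne\theta^*_n$, the first non-zero entry of the $n$-th term is negative, by the choice of $\theta_n^*$. This property is preserved under sums. So $\mathbb P_{\theta^*}$ is the largest extreme point.

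By Lemma 1(ii), equation (5) is a direct decomposition of the set $L$ of the previous proof. Each $\iota_n$ preserves direct sums and irreducibility. The sets $V_{n,W}$ therefore form a factorization into irreducible factors, which is unique by Theorem 1. Every PMF in the output differs from $\mathbb P_{\theta^*}$ by the choice of at most one local extreme point, which gives the stated bound.

It remains to find the first model of $R_{n,i}$. Delete the other branches of $n$, and replace by false the other nodes normalized for the same vtree node. The result is a decomposable circuit for $R_{n,i}$. Its satisfiability under a partial assignment is decided in one bottom-up pass, so the first model is found one variable at a time. ∎

### Proof of Theorem 3

By Theorem 2 it suffices to compare the two signatures.

On a common vtree, the inner product of the PMFs of two decision nodes satisfies

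$$\langle n,n'\rangle=\sum_{i,j}\theta_{n,i}\,\theta'_{n',j}\,\langle p_i,p'_j\rangle\,\langle s_i,s'_j\rangle .$$

It is immediate for terminals. Thus $\sum_\omega(\mathbb P(\omega)-\mathbb P'(\omega))^2$ is computed by a recursion over pairs of nodes, and this decides equality of PSDDs. All values lie in $[0,1]$, with denominators dividing $\Delta^{O(|\boldsymbol X|)}$, where $\Delta$ is a common denominator of the parameters. The running time is therefore polynomial.

For different vtrees we use fingerprints, as in [4, 8]. The polynomial $\sum_\omega\mathbb P(\omega)\prod_{X\text{ true in }\omega}t_X$ determines $\mathbb P$ and is evaluated bottom-up. Suppose the signatures involve $M$ PMFs in total. Evaluate all their polynomials at one uniformly random point of $\{1,\dots,M^2|\boldsymbol X|\}^{\boldsymbol X}$, and compare the signatures with each PMF replaced by its value. Equal signatures always pass. By the Schwartz–Zippel lemma, distinct PMFs all receive distinct values with probability at least $1/2$, and then unequal signatures fail. ∎

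### Proof of Theorem 4

Suppose that the set $L$ associated with the CS is $A\oplus B$. In this proof, edges are those of the CS itself.

An edge is obtained by fixing all but two coordinates at their bounds. Its endpoints are exactly the extreme points maximizing a functional $\sum_i\pm\log\theta_i$, where the sum runs over the fixed coordinates. As in Step 1 of the proof of Theorem 1, the edge therefore has type $A$ or $B$.

Suppose that edges $\theta\theta'$ and $\theta\theta''$ have different types. Then $\theta'\theta''/\theta$ is an extreme point, and in particular a PMF. Hence

$$\sum_i\frac{(\theta'_i-\theta_i)(\theta''_i-\theta_i)}{\theta_i}=1-1-1+1=0 .$$

Let the edges leave $\theta$ in directions $e_i-e_j$ and $e_k-e_l$. The sum vanishes only if $\{i,j\}$ and $\{k,l\}$ are disjoint. So two edges at $\theta$ that move a common coordinate have the same type.

In the disjoint case, every coordinate of $\theta$ is fixed at a bound by one of the two edges. The direction $e_i-e_l$ is feasible, so it spans a third edge at $\theta$. This edge shares a coordinate with each of the first two and has both types, a contradiction.

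Adjacent edges thus have the same type. The graph is connected, so $A$ or $B$ equals $\{0\}$. ∎

### Proof of Theorem 5

Fix an extreme point $\mathbb P^*=\mathbb P_{\theta^*}$. By (5) and Theorem 4, its irreducible factors are the sets

$$V_n=\{\mathbb P_{\theta^*[n\leftarrow\eta]}:\eta\in\operatorname{ext}\mathbb K_n\},$$

one for each imprecise node. The same holds for the second diagram, so Theorem 1 gives a bijection with $V_n=V_{n'}$. We show that $V_n$ determines the branch events and the local CS.

Give each $\omega\in\Omega$ the *profile* $(\mathbb P(\omega)/\mathbb P^*(\omega))_{\mathbb P\in V_n}$. Outside $R_n$ it is identically one. On $R_{n,i}$ it equals $(\eta_i/\theta^*_{n,i})_\eta$, which is not identically one.

Different branches $i,j$ have different profiles. Otherwise $\eta_i/\eta_j$ would be constant on the extreme points, and hence on $\mathbb K_n$. But at a relative interior point all coordinates are strictly between their bounds, and moving along $e_i-e_j$ changes this ratio.

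The branch events are thus the classes of models with a common non-trivial profile. By Lemma 1(i), the extreme points of $\mathbb K_n$ are the vectors $(\mathbb P(R_{n,i}\mid R_n))_i$ with $\mathbb P\in V_n$. ∎

For a separately specified credal network, let the "nodes" be the pairs of a variable $X$ and a state $\pi$ of its parents, with branch events $\{X=x,\ \mathrm{Pa}(X)=\pi\}$. Equation (3) and Lemma 1(i) hold, and nothing else about circuits was used. These events determine $X$ and $\mathrm{Pa}(X)$, which proves the remark after Theorem 5.

### Proof of Theorem 6

Clearly 1 implies 2.

Assume 2. On a right-linear vtree, a node with more than one branch has exactly two, separated by the value of a variable $X$. We say that it *tests* $X$. Such diagrams are interval CSDDs. Whether a model visits a node $n$ testing $X$ depends only on the earlier variables. Given any values of these that lead to $n$, the conditional PMF of $X$ is $\theta_n$, so both values of $X$ are possible.

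Fix one such diagram, and let $n$ be an imprecise node testing $X$. Take a diagram for an order with $X$ first, and let $n'$ be the node matched with $n$ by Theorem 5. If $n'$ tested a later variable, its two branch events would contain models agreeing on $X$, which is impossible. So $n'$ tests $X$ and $R_n=R_{n'}=\Omega$. The branch events of $n$ are simply $X$ and $\neg X$.

Let $\boldsymbol J$ be the set of variables tested by imprecise nodes, and take a diagram for an order with $\boldsymbol J$ last. Its imprecise nodes have branch events $X,\neg X$ with $X\in\boldsymbol J$. If such a node tests $Y$, then $Y$ is equal or opposite to $X$ throughout $\Omega$, so $Y=X$. Every model visits this node. Hence, in every compatible PSDD, each $X\in\boldsymbol J$ is independent of all earlier variables, with a PMF chosen freely in its interval. The marginal of $\boldsymbol X\setminus\boldsymbol J$ involves only precise nodes. This gives 3.

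Assume 3 and fix a vtree. For a vtree node $v$ and a PMF $\mathbb Q'$ over its variables outside $\boldsymbol J$, define a node $n(v,\mathbb Q')$ recursively.

- At a leaf $X\in\boldsymbol J$, use one shared terminal with interval $[l_X,u_X]$.
- At any other leaf, use a literal or a precise terminal.
- At an internal node with children $v^l,v^r$, consider each state $\boldsymbol x$ of the left variables outside $\boldsymbol J$ with $\mathbb Q'(\boldsymbol x)>0$. Create a branch with prime $n(v^l,\delta_{\boldsymbol x})$, sub $n(v^r,\mathbb Q'(\cdot\mid\boldsymbol x))$ and precise probability $\mathbb Q'(\boldsymbol x)$. Give the remaining states a false sub.

Starting from the root and $\mathbb Q$, the compatible PSDDs induce exactly the products in 3. ∎

### Proof of Theorem 7

For the upper bounds, list all combinations of local extreme points and all joint states. This takes exponential time in either input format. Membership and intersection are then linear programs of exponential size, and inclusion requires one such program for each extreme point.

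A PSDD is a CSDD with singleton local sets, so it remains to prove that membership in the strong extension of $C_m$ is hard. Step 1 uses the standard linear encoding of Horn rules [12]. Encoding linear programs by prescribed marginals is in the spirit of De Loera and Onn [10]. The face used in Step 3 is affinely equivalent to the local polytope of an $m$-party Bell experiment with two settings and two outcomes (cf. [16]).

*Step 1: from machines to inequalities.* EXPTIME equals alternating polynomial space [5] and is closed under complement. Fix such a machine and an input. Include the input and the head position in the control, so that there are polynomially many control states and a binary tape of $N$ cells.

Each non-halting state is existential or universal and reads a fixed cell. For each bit read it has two moves, possibly equal, each writing a bit in that cell and selecting a state. The machine starts in state $p_0$ and first overwrites the tape, so acceptance does not depend on the initial contents.

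Introduce a variable $y(\gamma)\in[-1,1]$ for each configuration $\gamma=(p,z)$, where $z\in\{0,1\}^N$. Writing $\gamma',\gamma''$ for the successors of $\gamma$, impose

$$\begin{aligned}
-y(\gamma)&\le-1&&\text{if $p$ is an accepting halting state},\\
y(\gamma')-y(\gamma)\le0,\quad y(\gamma'')-y(\gamma)&\le0&&\text{if $p$ is existential},\\
y(\gamma')+y(\gamma'')-y(\gamma)&\le1&&\text{if $p$ is universal},\\
y(\gamma)&\le-1&&\text{if }p=p_0 .
\end{aligned}$$

By induction, every solution equals $1$ on the configurations from which the machine accepts. If the input is not accepted, the function equal to $1$ on those configurations and $-1$ elsewhere is a solution. So the system is feasible exactly when the input is not accepted.

The inequalities fall into a polynomial number $R$ of *schemes*. A scheme $\rho$ has a cell $i_\rho$, a bound $b_\rho\in\{-1,0,1\}$, and between one and three terms $t=(p_t,a_t,\varepsilon_t)$, where $a_t\in\{0,1\}$ and $\varepsilon_t=\pm1$. For every content $w$ of the other cells, it requires

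$$\sum_{t\in\rho}\varepsilon_t\,y\big(p_t,(a_t,w)\big)\le b_\rho,\tag{6}$$

where $(a,w)$ is the tape with $a$ in cell $i_\rho$ and $w$ elsewhere.

*Step 2: from inequalities to faces of a cube.* For a binary vector $v$, let $\chi(v)=(-1)^{\sum_jv_j}$. A *face system* consists of:

- a family of faces of $\{0,1\}^m$ of positive dimension, no two sharing an edge;
- a capacity $c_F>0$ for each face $F$ of the family;
- a function $g$ on the vertices.

We identify faces with their vertex sets. The system is *feasible* if there are $x_F\in[-c_F,c_F]$ such that

$$\sum_{F\ni v}\chi(v)\,x_F\le g(v)\qquad\text{for all }v\in\{0,1\}^m.\tag{7}$$

We call $\chi(v)x_F$ the *load* of $F$ at $v$. We now build a face system equivalent to (6).

Take the least $d$ such that $2^d$ is at least the number of states and $2^{d-3}>R$. Put $D=2d+1$ and $m=D+N$. Note that $2^D$ is polynomially bounded. Write vertices as $(\alpha,\beta,h,z)$, with $\alpha,\beta\in\{0,1\}^d$, $h\in\{0,1\}$ and $z\in\{0,1\}^N$.

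Give the states distinct codes $\alpha_p$. Give the schemes pairwise disjoint three-dimensional faces $B_\rho$ of $\{0,1\}^d$. At least one $\beta$ lies in none of them. For the terms of $\rho$, choose distinct $\beta_t\in B_\rho$ with $\chi(\beta_t)=\varepsilon_t$.

For each configuration $(p,z)$, include the face

$$F=\{\alpha_p\}\times\{0,1\}^d\times\{0\}\times\{z\}$$

with capacity $1$. Write its variable as $x_F=\chi(\alpha_p)\chi(z)\,y(p,z)$. Its load at $(\alpha_p,\beta,0,z)$ is then $\chi(\beta)\,y(p,z)$.

For each $(\rho,w)$, call $(\alpha_{p_t},\beta_t,0,(a_t,w))$ the *port* of the term $t$. Let $G_{\rho,w}$ be the graph formed by all edges of

$$\{0,1\}^d\times B_\rho\times\{1\}\times\{(0,w),(1,w)\},$$

together with the edge in direction $h$ at each port. Include each of its edges as a face of capacity $2$. These graphs are connected and pairwise vertex-disjoint, and they meet the configuration faces only at their ports. So no two faces of the family share an edge.

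Set $g=b_\rho$ at the first port of $G_{\rho,w}$, and $g=0$ at its other vertices. At all remaining vertices set $g=M$, where $M=12\cdot6^DR+1$.

Sum (7) over the vertices of $G_{\rho,w}$. The two loads of each edge cancel, and (6) remains.

Conversely, let $y$ satisfy (6). Move the load $\ell$ at each port other than the first along a simple path to the first port, by giving each edge of the path the loads $-\ell$ and $\ell$ at its two ends. There are at most two paths and $|\ell|\le1$, so the capacities are respected. The total load is now at most $b_\rho$ at the first port and zero on the rest of $G_{\rho,w}$. Outside these graphs it is at most $1\le M$. Hence (7) holds.

*Step 3: from faces to mixtures.* Put $\sigma(0)=\frac35$ and $\sigma(1)=\frac25$. For bits $u,v$, define a PMF over one pair $(S,O)$ by

$$q_{uv}(0,o)=\sigma(0)\,\frac{1+[o=u]}{3},\qquad q_{uv}(1,o)=\sigma(1)\,\frac{1+[o=v]}{3}.$$

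These are the four extreme points of (1) with $\mathbb P(S)=\frac25$. They satisfy

$$q_{10}-q_{11}=q_{00}-q_{01}.\tag{8}$$

For a real function $\lambda$ on $\{0,1\}^m\times\{0,1\}^m$, let

$$\Phi(\lambda)=\sum_{u,v}\lambda(u,v)\bigotimes_{j=1}^mq_{u_jv_j}.$$

Let $J_F$ be the set of free coordinates of $F$, and $u_F$ its indicator vector. Define $\lambda^*$ by $\lambda^*(0,v)=g(v)$, by $\lambda^*(u_F,v)=c_F$ for each face $F$ of the family and $v\in F$, and by $\lambda^*=0$ elsewhere.

**Claim.** *The face system is feasible if and only if $\Phi(\lambda^*)=\Phi(\lambda)$ for some $\lambda\ge0$.*

Suppose it is feasible. For each $F$ and $v\in F$, add $\chi(v)x_F$ to $\lambda^*(u_F,v)$ and subtract it from $\lambda^*(0,v)$. The result is non-negative, by the capacities and (7). The change in $\Phi$ due to $F$ has the tensor factor

$$\bigotimes_{j\in J_F}(q_{10}-q_{11})-\bigotimes_{j\in J_F}(q_{00}-q_{01}),$$

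which vanishes by (8).

For the converse, let $\lambda\ge0$ and $\Phi(\lambda)=\Phi(\lambda^*)$. For $I\subseteq\{1,\dots,m\}$, let $\Psi(I,v)$ be the total $\lambda$-mass of the pairs $(u,v')$ with $u=1$ on $I$ and $v'=v$ outside $I$.

On a single pair, each of the functions $1,u,v$ is a linear functional of $q_{uv}$, since $q_{uv}$ has total mass one, $5q_{uv}(0,1)=1+u$ and $\frac{15}2q_{uv}(1,1)=1+v$. Taking tensor products shows that $\Psi(I,v)$ is a linear functional of $\Phi(\lambda)$. It can therefore be computed from $\lambda^*$:

- $\Psi(\emptyset,v)=g(v)+\sum_{F\ni v}c_F$;
- for $I\neq\emptyset$, $\Psi(I,v)=2^{|I|}c_F$ if some face $F\ni v$ of the family has $J_F\supseteq I$, and $\Psi(I,v)=0$ otherwise. There is at most one such face.

For $v\in F$ and $j\in J_F$, put

$$\mu_F(v)=\sum_{u\ge u_F}\lambda(u,v),\qquad\mu_j(v)=\sum_{u:\,u_j=1}\lambda(u,v).$$

Then $\mu_F\le\mu_j$ on $F$. Taking $I=J_F$ and $I=\{j\}$ shows that both have sum $c_F|F|$ over $F$, so they are equal on $F$. Taking $I=\{j\}$ again, the values of $\mu_F$ at the ends of any edge of $F$ add up to $2c_F$. Hence $\mu_F(v)=c_F+\chi(v)x_F$ for some number $x_F$, and non-negativity gives $|x_F|\le c_F$.

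Let $F\ne F'$ both contain $v$, and take $j\in J_F$ and $j'\in J_{F'}$. A face of the family through $v$ with both directions would share an edge with each of $F$ and $F'$, which is impossible. So $\Psi(\{j,j'\},v)=0$, and no positive mass is counted in both $\mu_F(v)$ and $\mu_{F'}(v)$. It follows that $\sum_{F\ni v}\mu_F(v)\le\Psi(\emptyset,v)$, which is (7). The claim is proved.

*Step 4: a small PSDD.* Call a function *elementary* if it is the indicator of a set of pairs $(u,v)$ of the following kind. Both $u$ and $v$ are fixed on the first $D$ coordinates and on one tape cell. On the other cells, $u=0$ and $v$ is free.

The configuration faces repeat identically for all $z$, and the graphs $G_{\rho,w}$ repeat identically for all $w$. Also, $g$ is the constant $M$ corrected on these graphs. Hence $\lambda^*$ is an explicit combination of polynomially many elementary functions, with integer coefficients of absolute value at most $M$.

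Write a joint state as $(\tau,\xi_1,\dots,\xi_N)$, where $\tau$ is the state of the first $D$ pairs and $\xi_i$ is the state of the pair for cell $i$. Let $\nu=q_{00}+q_{01}$. The values of $15q_{uv}$ lie in $\{2,3,4,6\}$, and those of $12q_{uv}/\nu$ lie in $\{3,4,6,8,12\}$. So an elementary function $e$ with distinguished cell $i$ satisfies

$$\Phi(e)(\tau,\xi)=\kappa(\xi)\,h_e(\tau,\xi_i),\qquad\kappa(\xi)=\frac{\prod_k\nu(\xi_k)}{12\cdot15^D},$$

where $h_e$ takes integer values between $1$ and $12\cdot6^D$. Collecting terms,

$$\Phi(\lambda^*)(\tau,\xi)=\kappa(\xi)\sum_{i=1}^NH_i(\tau,\xi_i).\tag{9}$$

The $H_i$ are integer tables of polynomial size, with polynomially bounded entries, and they are computable in polynomial time.

The function (9) is strictly positive. Indeed, $\lambda^*\ge Me_0-\sum_\rho e_\rho$ pointwise. Here $e_0$ is an elementary function with $u=0$ at an unused $\beta$, and $e_\rho$ is the one with $u=0$ at the first ports of $\rho$. The map $\Phi$ is monotone and $M>12\cdot6^DR$. Let $\mathbb P$ be the normalization of (9).

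Read the pairs in order. During the first $D$ pairs, store everything read. Afterwards, store $\tau$ and the partial sum $\sum_{i\le k}H_i(\tau,\xi_i)$. There are polynomially many memory states. By (9), the conditional PMF of the unread pairs depends only on the position and the memory state. The conditional probabilities of the next pair are positive rationals of polynomial length, and backward summation computes them.

Create one decision node for each position and reachable memory state. Its four primes are the states of the next pair, its subs are the successor nodes, and its parameters are these conditional probabilities. For the last pair use a two-variable PSDD. This gives, in polynomial time, a PSDD for $\mathbb P$ on the vtree of $C_m$.

*Step 5: conclusion.* Every $q_{uv}$ gives $S$ probability $\frac25$, so $\mathbb P(S_j)=\frac25$ for all $j$. This is the least value allowed by $C_m$. A mixture of extreme points equal to $\mathbb P$ can therefore use only the products $\bigotimes_jq_{u_jv_j}$. Thus $\mathbb P$ lies in the strong extension of $C_m$ exactly when $\Phi(\lambda^*)=\Phi(\lambda)$ for some $\lambda\ge0$. By Steps 1–3, this happens exactly when the machine does not accept. ∎

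The diagram $C_m$ is also a credal network made of $m$ disjoint arcs $S_j\to O_j$. The hardness therefore holds for networks far simpler than the trees on which inference is known to be NP-hard [21].
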